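\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks
\begin{document}

\title{The Distance--Redundancy Trade-off of Polarization Kernels and a Uniform Uncertainty Principle over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a fixed invertible $\ell\times\ell$ kernel over any field, and let $N=\ell^n$. We ask how many rows of $G^{\otimes n}$ must be frozen for the remaining rows to generate a code of minimum distance greater than $t$. For every kernel we give a single-letter formula that is correct within a polylogarithmic factor whenever $t$ is at least a fixed positive power of $N$. It is attained by freezing rows independently, with suitable probabilities. The main tool is a counting version of the uncertainty principle over finite fields.

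For the Walsh--Hadamard kernel in any characteristic other than two, and for every kernel with no vanishing minor, $O(t\log^2N)$ uniformly random rows suffice. In the Walsh--Hadamard case with $N^{\epsilon}\le t\le N^{1-\epsilon}$, this order is optimal for uniformly random rows.

We also treat MAP decoding on binary-input memoryless symmetric channels at a fixed rate below capacity. Under an explicit condition on the row weights of the kernel, a suitable frozen set attains both terms of the rate-dependent bound of Hassani, Mori, Tanaka and Urbanke. The condition holds for a $3\times3$ kernel, whose exponent rises from $0.42$ to $0.75$.
\end{abstract}

\section{Introduction}
\subsection{Polar Codes}
Polar codes \cite{Ari09} and Reed--Muller (RM) codes arise from the same operation. One fixes an invertible $\ell\times\ell$ matrix $G$ over a field $\F$, with $\ell\ge2$, called the kernel. One then discards, or \emph{freezes}, some rows of the Kronecker power $G^{\otimes n}$. This paper is about the best codes that this operation can produce.

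Write $[\ell]=\{0,\dots,\ell-1\}$ and $N=\ell^n$, and let $|x|$ be the Hamming weight of $x$. The rows of $G$ are $g_i$, and their weights are $w_i$. The rows of $G^{\otimes n}$ are
\[
g_a=g_{a_1}\otimes\cdots\otimes g_{a_n},\qquad a\in[\ell]^n .
\]
For a set $\cI$ of row indices, $\langle\cI\rangle$ is the span of these rows and $d(\cI)$ is its minimum distance, with $d(\emptyset)=\infty$. The partial distance $D_i$ is the distance from $g_i$ to the span of $g_{i+1},\dots,g_{\ell-1}$. For a uniformly random $i\in[\ell]$, let $E(G)$ and $V(G)$ be the mean and variance of $\log_\ell D_i$, and let $E_w(G)$ and $V_w(G)$ be those of $\log_\ell w_i$.

\subsection{Channel Polarization}
Whenever a channel is involved, we take $\F=\F_2$ and assume that $G$ is polarizing, which is equivalent to $E(G)>0$. Let $W$ be a binary-input memoryless symmetric (BMS) channel with capacity $I(W)\in(0,1)$ and Bhattacharyya parameter $Z(W)$. Under successive cancellation (SC) decoding, input $i$ of the kernel sees a BMS channel $W^i$. The coefficient of $g_a$ sees $W^a=(\cdots(W^{a_1})\cdots)^{a_n}$. Put $Z_n=Z(W^{a_1\cdots a_n})$, where the digits are independent and uniform. We use the following facts.
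\begin{itemize}
\item[(f1)] $Z(W^i)\le 2^{\ell}Z(W)^{D_i}$ \cite{KSU}.
\item[(f2)] $Z_n$ converges almost surely to $0$ or $1$, and the limit is $0$ with probability $I(W)$. For $0<\beta<E(G)$ one has $\PP(Z_n\le2^{-\ell^{n\beta}})\to I(W)$ \cite{AT09,KSU}.
\item[(f3)] A linear code of minimum distance $d$ has maximum a posteriori (MAP) block error probability at least $Z(W)^{2d}/4$ \cite{HMTU}.
\end{itemize}
The standard polar code of rate $R$ keeps the $NR$ rows with the smallest $Z(W^a)$.

\subsection{Problem Formulation and Relevant Work}
Let $Q$ be the standard Gaussian tail function. Our starting point is the following result.

\begin{theorem}[Hassani, Mori, Tanaka and Urbanke \cite{HMTU}]\label{thm:HMTU}
For the standard polar code of rate $R\in(0,I(W))$,
\begin{align}
\log_\ell(-\log \PP_e^{\rm SC})&=nE(G)+\sqrt{nV(G)}\,Q^{-1}\!\left(R/I(W)\right)+o(\sqrt n),\label{eq:sc}\\
\log_\ell(-\log \PP_e^{\rm MAP})&\le nE_w(G)+\sqrt{nV_w(G)}\,Q^{-1}\!\left(R/I(W)\right)+o(\sqrt n).\label{eq:map}
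\end{align}
\end{theorem}

The two expressions agree for Ar{\i}kan's kernel, and \cite{HMTU} asks about the gap between them for other kernels. They come from two estimates of minimum distance. Products of partial distances bound it from below, and products of row weights bound it from above. To understand what a kernel can achieve, one therefore needs the following quantity.

\begin{definition}
For $t\ge1$, the \emph{redundancy} of $G$ is
\[
r_n(t)=\min\{N-|\cI| : \cI\subseteq[\ell]^n,\ d(\cI)>t\}.
\]
\end{definition}

Fixed rates correspond to $r_n(t)=\Theta(N)$, which is only one end of the range of this function. We study the whole range.

For Ar{\i}kan's kernel the RM rule is optimal \cite{HKU}. For other kernels, partial distances do not give the answer. No binary kernel of size below $15$ has $E(G)>1/2$ \cite{KSU}. Yet Dash, Nandakishore, Natarajan and Krishnan \cite{BiD} obtained constant rate and distance at least $N^{0.543}$ from a $3\times3$ kernel, by keeping the rows whose weights lie in an interval.

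The kernel $\bigl[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\bigr]$ shows where the difficulty lies. Here $r_n(t)$ is the least number of rows of the Walsh--Hadamard matrix that detect every nonzero $t$-sparse vector. The uncertainty principle of Donoho and Stark \cite{DS} also holds over finite fields (see \cite{EKL,FHX}). Together with a union bound it gives $r_n(t)=O(t^2\log N)$, which is useless beyond $t=\sqrt N$.

Over the reals, the uniform uncertainty principle of Cand\`es and Tao \cite{CT} shows that $t\,\mathrm{polylog}\,N$ random rows suffice. It was sharpened in \cite{RV} and later to $O(t\log^2t\log N)$ rows in \cite{HR1}. B{\l}asiok \emph{et al.}\ \cite{BLLMR} proved that $\Omega(t\log t\log(N/t))$ independent uniformly sampled rows are necessary, provided that $t$ and $N/t$ exceed a suitable power of $\log N$. The upper bounds rest on the Euclidean norm and on the flatness of the matrix entries. Neither is available over a finite field or for a general kernel.

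Several ingredients of our proofs have precedents. Combining a count of light vectors with random sampling is Karger's method for graph cuts \cite{Kar}. The closest relative of our counting theorem is the bound of Haviv and Regev \cite{HR2} on the number of Boolean functions with sparse real Fourier transform near a given function. Our recursion treats one digit at a time, as do SC decoding and Zippel's sparse interpolation \cite{Zip}. The converse uses subcodes of small support in a tensor product, a subject developed in \cite{Ran} and the references there. The passage from distance to error probability follows the selection rule of \cite[Section IV]{HMTU}.

Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:rule} works out the resulting selection rule for some kernels. One lemma is deferred to the Appendix.

\section{Main Results}\label{sec:main}
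For a nonempty $A\subseteq[\ell]$, let $\cB(A)$ be the family of column sets $J$ such that $|J|=|A|$ and the submatrix $G[A,J]$ is invertible. For $\theta\ge0$ put
\begin{equation}\label{eq:phi}
\phi_\theta(A)=\sup_{p}\ \min_{J\in\cB(A)}\ \sum_{j\in J}p_j^\theta ,
\end{equation}
where $p$ ranges over the strictly positive probability vectors on $[\ell]$. For a single row this gives $\phi_\theta(\{i\})=w_i^{-\theta}$.

\begin{definition}
A vector $\omega\in\mathbb{R}^\ell$ is \emph{$\theta$-admissible} if $\sum_{i\in A}\omega_i\ge\phi_\theta(A)$ for every nonempty $A\subseteq[\ell]$. Define
\begin{equation}\label{eq:Xi}
\Xi(\theta)=\min\Bigl\{\sum_i\omega_i:\ \omega\text{ is $\theta$-admissible}\Bigr\},
\qquad
\rho_n(t)=\inf_{\theta\ge0}\ \Xi(\theta)^n\,t^\theta .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:trade}
Let $G$ be an invertible kernel over any field. There is a constant $C=C(G)$ such that, for all $n\ge2$ and $1<t\le N$,
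\[
n^{-C}\rho_n(t)\ \le\ r_n(t)\ \le\ Cn^2\rho_n(Ct).
\]
\end{theorem}

\emph{Discussion:} One has $\Xi(0)=\ell$ and $\Xi(\theta)\ge\phi_\theta([\ell])\ge1$. If $t\ge N^\beta$ with $\beta>0$, only $\theta\le1/\beta$ matters in \eqref{eq:Xi}, so $\rho_n(Ct)\le C^{1/\beta}\rho_n(t)$. For fixed $\beta$ the two bounds therefore differ by a polylogarithmic factor. In particular,
\[
\lim_{n\to\infty}\frac{\log r_n(N^\beta)}{\log N}=\inf_{\theta\ge0}\bigl[\theta\beta+\log_\ell\Xi(\theta)\bigr],\qquad 0<\beta\le1 .
\]
This curve depends only on which minors of $G$ vanish.

The upper bound comes from a random rule. For $a\in[\ell]^n$ and $S\subseteq[\ell]^n$, write $\omega(a)=\prod_k\omega_{a_k}$ and $\omega(S)=\sum_{a\in S}\omega(a)$.

\begin{theorem}\label{thm:random}
Let $G$ be an invertible kernel over any field. There is a constant $C=C(G)$ with the following property. Let $\theta>0$, let $\omega$ be $\theta$-admissible, and let $n,t\ge1$. Freeze each row $a$ independently with probability
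\begin{equation}\label{eq:rule}
\min\{1,\ C^{1+\theta}n^2\,\omega(a)\,t^\theta\}.
\end{equation}
With probability at least $1-e^{-n^2}$, the remaining rows generate a code of minimum distance greater than $t$.
\end{theorem}

\begin{corollary}\label{cor:flat}
Suppose that $G$ has no vanishing minor, or that $G$ is an invertible character table of a finite abelian group. Then freezing each row independently with probability $\min\{1,Cn^2t/N\}$, where $C=C(G)$, gives distance greater than $t$ with probability at least $1-e^{-n^2}$.
\end{corollary}

\emph{Discussion:} For these kernels the redundancy is within a factor $O(\log^2N)$ of the Singleton bound. At any fixed rate the distance is $\Omega(N/\log^2N)$. For the Walsh--Hadamard kernel the frozen rows are the parity checks. Thus $O(t\log^2N)$ random rows detect all $t$-sparse vectors, over every field of characteristic other than two. The lower bound of \cite{BLLMR} carries over to these fields, because reduction modulo a prime cannot increase a rank. So for $N^\epsilon\le t\le N^{1-\epsilon}$, with $\epsilon>0$ fixed, the order $t\log^2N$ is optimal for uniformly random rows.

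These upper bounds rest on the following counting theorem.

\begin{theorem}\label{thm:count}
Let $G$ be an invertible kernel over $\F_q$, let $\theta>0$, and let $\omega$ be $\theta$-admissible. For all $n\ge1$, $s,t>0$ and $y\in\F_q^N$,
\[
\#\bigl\{u\in\F_q^N:\ \omega(\supp u)\le s,\ |uG^{\otimes n}-y|\le t\bigr\}
\le\exp\bigl(C^{1+\theta}\,n(n+\ln q)\,s\,t^\theta\bigr),
\]
where $C$ depends only on $\ell$.
\end{theorem}

\emph{Discussion:} Take the Walsh--Hadamard kernel over a fixed finite field. Consider the ways of writing $y$ as a combination of $k$ characters plus a $t$-sparse vector. The classical uncertainty principle allows at most one when $kt<N/4$. Theorem~\ref{thm:count} allows at most $\exp(O(n^2kt/N))$, for all $k$ and $t$. The factor $n^2$ is needed, since the indicators of the $(n/2)$-dimensional subspaces of $\F_2^n$ all have $k=t=\sqrt N$.

We now return to channels. Let $\PP_e^{\rm opt}(N,R)$ be the least MAP block error probability of $\langle\cI\rangle$ over all sets with
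\begin{equation}\label{eq:good}
|\cI|\ge NR,\qquad \cI\subseteq\{a:Z(W^a)\le1/2\}.
\end{equation}
The second condition holds whenever SC decoding is sufficiently reliable. Define
\[
E^*(G)=\sup_{\theta>0}\frac{1-\log_\ell\Xi(\theta)}{\theta}.
\]

\begin{theorem}\label{thm:channel}
Let $G$ be a binary polarizing kernel, let $W$ be a BMS channel, and let $0<R<I(W)<1$.
\begin{enumerate}
\item $\log_\ell(-\log\PP_e^{\rm opt}(N,R))=nE^*(G)+o(n)$.
\item If $(w_i^{-\theta})_{i\in[\ell]}$ is $\theta$-admissible for some $\theta>0$, then
\[
\log_\ell(-\log\PP_e^{\rm opt}(N,R))=nE_w(G)+\sqrt{nV_w(G)}\,Q^{-1}\!\left(R/I(W)\right)+o(\sqrt n).
\]
\end{enumerate}
\end{theorem}

\emph{Discussion:} Part 1 is the end point of the curve in Theorem~\ref{thm:trade}. Part 2 uses the polylogarithmic precision of Theorem~\ref{thm:random}. It shows that, for these kernels, a change of frozen set closes the whole gap between \eqref{eq:sc} and \eqref{eq:map}, including the rate-dependent term. Section~\ref{sec:rule} gives one kernel that satisfies the condition and one with $E^*(G)<E_w(G)$.

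\section{Proof of the Main Results}\label{sec:proofs}
\subsection{Preliminaries}
Let $k\ge1$, $u\in\F^{[\ell]^k}$ and $x=uG^{\otimes k}$. For $b\in[\ell]^{k-1}$, call $u_b=(u(i,b))_{i\in[\ell]}$ a \emph{block} of $u$. Put $v_j(b)=(u_bG)_j$ and $x_j=x(j,\cdot)$. Then
\begin{equation}\label{eq:slice}
x_j=v_jG^{\otimes(k-1)},\qquad j\in[\ell],
\end{equation}
and the vectors $v_j$ determine $u$. For $k=0$ there is one index, the empty word, and its $\omega$-weight is $1$.

Fix an ordering $\prec$ of the columns of $G$. The \emph{lead} of a nonzero vector in $\F^\ell$ is its first nonzero position. For $A\subseteq[\ell]$, let $J(A)$ be the set of leads of the nonzero words of $\langle A\rangle$. These are the pivot columns of an echelon form, so the following hold.
\begin{itemize}
\item[(p1)] $J(A)\in\cB(A)$ for $A\neq\emptyset$, and $A\subseteq A'$ implies $J(A)\subseteq J(A')$.
\item[(p2)] If $j\notin J(A)$, entry $j$ of a word of $\langle A\rangle$ is determined by its entries at the positions of $J(A)$ that precede $j$.
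\item[(p3)] If the probability vector $p$ is nondecreasing along $\prec$, then $J(A)$ attains the minimum in \eqref{eq:phi}.
\end{itemize}
For (p3), note that no member of $\cB(A)$ has more elements than $J(A)$ in any initial segment of the ordering.

Until the end of Section~\ref{sec:upper}, fix $\theta>0$ and a $\theta$-admissible $\omega$. Then $\omega_i\ge w_i^{-\theta}\ge\ell^{-\theta}$. In the situation of (p3),
\begin{equation}\label{eq:basic}
\sum_{j\in J(A)}p_j^\theta\le\omega(A)\qquad\text{for all }A\subseteq[\ell].
\end{equation}
By continuity this also holds when $p$ has zero entries.

\begin{lemma}\label{lem:unc}
If $k\ge0$ and $0\ne u\in\F^{[\ell]^k}$, then $\omega(\supp u)\,|uG^{\otimes k}|^\theta\ge1$.
\end{lemma}
\begin{IEEEproof}
The case $k=0$ is clear. For $k\ge1$, order the columns so that $p_j=|x_j|/|x|$ is nondecreasing. Let $j$ be the first column with $v_j\ne0$. If $v_j(b)\neq0$, then $j$ is the lead of $u_bG$, and \eqref{eq:basic} gives $p_j^\theta\le\omega(\supp u_b)$. By induction and \eqref{eq:slice},
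\[
1\le\omega(\supp v_j)\,p_j^\theta|x|^\theta\le\sum_b\omega(b)\,\omega(\supp u_b)\,|x|^\theta=\omega(\supp u)|x|^\theta .
\]
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:count}}
The idea is to describe $u$ to a decoder by describing the vectors $v_j$ one after another, each of them recursively. Think of the product of the two sparsity measures in Lemma~\ref{lem:unc} as the mass of a subproblem. A subproblem of small mass has at most one solution and needs no description. The task is to keep the total mass from growing by a constant factor at every level.

To this end we distinguish \emph{known} positions, where the decoder already expects an arbitrary value, from the other positions of the support. A block that contains an unknown position becomes visible at the first column where it departs from what its known positions predict. In all later columns we treat that block as known. Unknown mass thus creates known mass at each level, but this growth is only additive as long as the unknown mass itself does not grow.

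There is one obstacle. Known positions can hide an unknown one until an expensive column is reached. This happens only when the known positions have not used up their own budget. The next lemma spends that surplus on declaring some further columns known in advance.

\begin{lemma}\label{lem:guard}
Let $p$ be a probability vector that is nondecreasing along $\prec$, and put $c_j=p_j^\theta$. For each $A\subseteq[\ell]$ there is a random set $\Gamma(A)$, with $J(A)\subseteq\Gamma(A)\subseteq[\ell]$ and $\Gamma(\emptyset)=\emptyset$, such that
\begin{align}
\EE\sum_{j\in\Gamma(A)}c_j&\le\omega(A),\label{eq:g1}\\
c_j\,\PP(j\notin\Gamma(A))&\le\omega(P)\qquad\text{whenever }P\subseteq[\ell]\text{ and }j\in J(A\cup P).\label{eq:g2}
\end{align}
\end{lemma}
\begin{IEEEproof}
For $j\notin J(A)$, choose $P_j$ of least weight $m_j=\omega(P_j)$ subject to $j\in J(A\cup P_j)$. Such a set exists because $J([\ell])=[\ell]$. Let $D=\{j\notin J(A):c_j>m_j\}$. Form $\Gamma(A)$ from $J(A)$ by adding each $j\in D$ with probability $1-m_j/c_j$. The left side of \eqref{eq:g2} is zero for $j\in J(A)$ and equals $\min\{c_j,m_j\}$ otherwise. This proves \eqref{eq:g2}.

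Put $A'=A\cup\bigcup_{j\in D}P_j$. By (p1), $J(A')$ contains $J(A)\cup D$. Applying \eqref{eq:basic} to $A'$ gives
\[
\sum_{j\in J(A)}c_j+\sum_{j\in D}c_j\le\omega(A')\le\omega(A)+\sum_{j\in D}m_j ,
\]
which is \eqref{eq:g1}. For $A=\emptyset$ this inequality forces $D=\emptyset$.
\end{IEEEproof}

Define the constants
\[
L=\ell^{1+\theta},\qquad H=\ell!\,2^{\ell2^\ell},\qquad \gamma=2^{1+\theta}\ln(3H),\qquad \alpha_k=\ln q+4\gamma Lk .
\]
An \emph{instance of depth $k$} is a pair $(K,y)$, where $K\subseteq[\ell]^k$ is the set of known positions and $y\in\F_q^{[\ell]^k}$. Relative to an instance, put
\begin{align*}
\sigma(u)&=\omega(K\cup\supp u),\qquad \tau(u)=|uG^{\otimes k}-y|^\theta,\\
\Psi(u)&=\bigl[\omega(K)+(1+kL)\,\omega(\supp u\setminus K)\bigr]\,\tau(u).
\end{align*}
Note that $\Psi(u)\ge\sigma(u)\tau(u)$.

\begin{lemma}\label{lem:kraft}
For every instance of depth $k\ge0$ and all $\bar\sigma,\bar\tau>0$,
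\begin{equation}\label{eq:kraft}
\sum_{u:\ \sigma(u)\le\bar\sigma,\ \tau(u)\le\bar\tau}e^{-\alpha_k\Psi(u)}\le e^{\gamma\bar\sigma\bar\tau}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We use induction on $k$.

\emph{Step 1: reduction to one dyadic class.} Suppose that two distinct vectors both satisfy $\sigma(\cdot)\le\sigma_0$ and $\tau(\cdot)\le\tau_0$. Lemma~\ref{lem:unc}, applied to their difference, gives
\begin{equation}\label{eq:two}
2^{1+\theta}\sigma_0\tau_0\ge1.
\end{equation}
Let $h\ge0$ be the least integer with $2^{1+\theta}\bar\sigma\bar\tau<2^h$. If $h=0$, the sum in \eqref{eq:kraft} has at most one term and we are done. Otherwise $h\le2^{h-1}\le2^{1+\theta}\bar\sigma\bar\tau$.

By \eqref{eq:two}, at most one term has $\sigma(u)\le2^{-h}\bar\sigma$, and at most one has $\tau(u)\le2^{-h}\bar\tau$. The other terms lie in $h^2$ classes of the form
\[
\mathcal{U}=\{u:\ \sigma_0/2<\sigma(u)\le\sigma_0,\ \ \tau_0/2<\tau(u)\le\tau_0\}.
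\]
It suffices to prove that each class satisfies
\begin{equation}\label{eq:class}
\sum_{u\in\mathcal U}e^{-\alpha_k\Psi(u)}\le H,
\end{equation}
because the whole sum is then at most $2+Hh^2\le(3H)^h\le e^{\gamma\bar\sigma\bar\tau}$. If $k=0$, a class has at most $q$ elements, each with $\Psi(u)=1$, so \eqref{eq:class} holds. Assume from now on that $k\ge1$.

\emph{Step 2: splitting the instance.} Fix $u\in\mathcal U$. With $y_j=y(j,\cdot)$, let $p_j=|x_j-y_j|/|x-y|$ and $c_j=p_j^\theta$. Order the columns so that $p$ is nondecreasing, and draw the sets $\Gamma(A)$ from Lemma~\ref{lem:guard}. For $b\in[\ell]^{k-1}$ put
\[
A_b=\{i:(i,b)\in K\},\qquad P_b=\supp u_b\setminus A_b .
\]
Let $f_b$ be the unique word of $\langle A_b\rangle$ that agrees with $u_bG$ on $J(A_b)$. If $P_b=\emptyset$, then $f_b=u_bG$. Otherwise $u_bG-f_b$ is a nonzero word of $\langle A_b\cup P_b\rangle$, and its lead $j_b$ satisfies
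\begin{equation}\label{eq:exit}
j_b\in J(A_b\cup P_b)\setminus J(A_b).
\end{equation}
For each column $j$ define
\begin{align*}
K_j&=\{b:\ j\in\Gamma(A_b)\}\cup\{b:\ P_b\ne\emptyset,\ j_b\prec j\},\\
S_j&=\{b:\ P_b\ne\emptyset,\ j_b=j,\ j\notin\Gamma(A_b)\}.
\end{align*}
Define a prediction $\hat v_j$ by $\hat v_j(b)=(f_b)_j$ for $b\notin K_j$, and $\hat v_j(b)=0$ for $b\in K_j$. The vector $u^{(j)}=v_j-\hat v_j$ then has $\supp u^{(j)}\setminus K_j=S_j$. We regard it relative to the instance
\begin{equation}\label{eq:child}
\bigl(K_j,\ y_j-\hat v_jG^{\otimes(k-1)}\bigr)
\end{equation}
of depth $k-1$, and denote its three parameters by $\sigma_j,\tau_j,\Psi_j$.

By \eqref{eq:slice}, $\tau_j=c_j\tau(u)$. Since $\Gamma(\emptyset)=\emptyset$, every $b\in K_j\cup S_j$ has $A_b\cup P_b\ne\emptyset$. Using $\omega_i\ge\ell^{-\theta}$, we get
\begin{equation}\label{eq:crude}
\sigma_j\le\ell^\theta\sigma_0,\qquad\tau_j\le\tau_0 .
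\end{equation}

\emph{Step 3: the potential does not increase.} Write $s=\omega(\supp u\setminus K)=\sum_b\omega(b)\omega(P_b)$. From \eqref{eq:g1} and $c_j\le1$,
\[
\EE\sum_jc_j\,\omega(K_j)\le\sum_b\omega(b)\,\omega(A_b)+\ell\sum_{b:P_b\ne\emptyset}\omega(b)\le\omega(K)+Ls .
\]
From \eqref{eq:g2} and \eqref{eq:exit},
\[
\EE\sum_jc_j\,\omega(S_j)=\sum_{b:P_b\neq\emptyset}\omega(b)\,c_{j_b}\,\PP(j_b\notin\Gamma(A_b))\le s .
\]
Now $\Psi_j=[\omega(K_j)+(1+(k-1)L)\,\omega(S_j)]\,c_j\tau(u)$, so $\EE\sum_j\Psi_j\le\Psi(u)$. Fix an outcome $\Gamma$ for which
\begin{equation}\label{eq:pot}
\sum_j\Psi_j\le\Psi(u).
\end{equation}
Call the pair $(\prec,\Gamma)$ the \emph{header} of $u$. There are at most $H$ possible headers.

\emph{Step 4: summation.} Fix a header. We claim that $K_j$ and $\hat v_j$ are determined by the vectors $v_{j'}$ with $j'\prec j$. By (p2), each entry of $f_b$ outside $J(A_b)$ is determined by the preceding entries of $u_bG$. The condition ``$P_b\ne\emptyset$ and $j_b\prec j$'' says that $u_bG$ and $f_b$ differ at such an entry before $j$. Hence $K_j$ is determined. If $b\notin K_j$, then $j\notin J(A_b)$, so $\hat v_j(b)$ is determined too.

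Once the earlier vectors are fixed, the instance \eqref{eq:child} is therefore fixed and the map $v_j\mapsto u^{(j)}$ is injective. By \eqref{eq:crude} and the induction hypothesis, the sum of $e^{-\alpha_{k-1}\Psi_j}$ over the possible $v_j$ is at most $e^{\gamma\ell^\theta\sigma_0\tau_0}$. Summing over the last column first and proceeding backwards gives
\begin{equation}\label{eq:sum}
\sum_{u\in\mathcal U\text{ with this header}}\ \prod_je^{-\alpha_{k-1}\Psi_j}\le e^{\gamma L\sigma_0\tau_0}.
\end{equation}
On $\mathcal U$ we have $\Psi(u)\ge\sigma_0\tau_0/4$. With \eqref{eq:pot} and $\alpha_k=\alpha_{k-1}+4\gamma L$, this gives
\[
e^{-\alpha_k\Psi(u)}\le e^{-\gamma L\sigma_0\tau_0}\prod_je^{-\alpha_{k-1}\Psi_j}.
\]
By \eqref{eq:sum}, each header contributes at most $1$ to the sum in \eqref{eq:class}. This proves \eqref{eq:class}.
\end{IEEEproof}

Apply Lemma~\ref{lem:kraft} with $k=n$, $K=\emptyset$, $\bar\sigma=s$ and $\bar\tau=t^\theta$. Every vector counted in Theorem~\ref{thm:count} has $\Psi(u)\le(1+nL)st^\theta$. Their number is therefore at most
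\[
\exp\bigl([\gamma+\alpha_n(1+nL)]\,st^\theta\bigr).
\]
The quantity in square brackets is at most $C^{1+\theta}n(n+\ln q)$ for some $C=C(\ell)$. This proves Theorem~\ref{thm:count}.

\subsection{Proof of Theorem~\ref{thm:random} and Corollary~\ref{cor:flat}}\label{sec:upper}
First let $\F$ be finite. Choose $C_1\ge2$ so that the bound of Theorem~\ref{thm:count} is at most $\exp(\kappa st^\theta)$, where $\kappa=C_1^{1+\theta}n^2$. Take $C=3C_1$ in \eqref{eq:rule}.

Consider a vector $u\ne0$ with $|uG^{\otimes n}|\le t$, and put $\mu(u)=\omega(\supp u)t^\theta$. Lemma~\ref{lem:unc} gives $\mu(u)\ge1$. The probability that no row in $\supp u$ is frozen is at most $e^{-3\kappa\mu(u)}$. At most $e^{\kappa(m+1)}$ such vectors have $m\le\mu(u)<m+1$. So the probability that some nonzero word of weight at most $t$ survives is at most
\[
\sum_{m\ge1}e^{\kappa(m+1)-3\kappa m}\le\sum_{m\ge1}e^{-\kappa m}\le2e^{-\kappa}\le e^{-n^2}.
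\]

Now let $\F$ be arbitrary. Take the subring generated by the entries of $G$ and the inverses of its nonzero minors. This ring is finitely generated, so its quotient by a maximal ideal is a finite field. The image $\bar G$ of $G$ has exactly the same nonzero minors, and hence the same admissible vectors.

The property $d(\cI)>t$ says that the rows in $\cI$ stay independent after any set of at most $t$ columns is deleted. If this holds for $\bar G^{\otimes n}$, it holds for $G^{\otimes n}$, since a minor with nonzero image is nonzero. This proves Theorem~\ref{thm:random}.

For Corollary~\ref{cor:flat}, observe that in both cases each family $\cB(A)$ is invariant under a transitive group of column permutations. In the first case this is the symmetric group. In the second it is the group of translations, which only rescale the characters. Averaging over the group gives $\phi_1(A)\le|A|/\ell$. Thus $\omega_i=1/\ell$ is $1$-admissible, and Theorem~\ref{thm:random} applies with $\omega(a)=1/N$.

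\subsection{Proof of Theorem~\ref{thm:trade}}
For $\theta>0$, use Theorem~\ref{thm:random} with an optimal $\omega$. The expected number of frozen rows is at most $Cn^2\,\Xi(\theta)^n(Ct)^\theta$. By Markov's inequality, some outcome has distance greater than $t$ and at most twice this many frozen rows. For $\theta=0$, use $r_n(t)\le N$. This proves the upper bound.

For the lower bound, define a \emph{test} to be a finite list of triples $(\lambda_\nu,A_\nu,p^\nu)$. Here $\lambda_\nu>0$, the set $A_\nu\subseteq[\ell]$ is nonempty, $p^\nu$ is a strictly positive probability vector, and
\begin{equation}\label{eq:cover}
\sum_{\nu:\ i\in A_\nu}\lambda_\nu=1\qquad\text{for every }i\in[\ell].
\end{equation}
Let $J_\nu$ be the set $J(A_\nu)$ for an ordering along which $p^\nu$ is nondecreasing. An \emph{atom} of the test is a pair $z=(\nu,j)$ with $j\in J_\nu$. Put $\lambda_z=\lambda_\nu$ and $p_z=p^\nu_j$, both of which lie in $(0,1]$, and define
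\[
M(\theta)=\sum_z\lambda_zp_z^\theta .
\]
By \eqref{eq:cover}, $M(0)=\ell$. Linear programming duality in \eqref{eq:Xi}, together with (p3), shows that
\begin{equation}\label{eq:dual}
\Xi(\theta)=\sup M(\theta),
\end{equation}
where the supremum may be restricted to tests with at most $2^\ell$ triples.

\begin{lemma}\label{lem:test}
For every test, every $0\le k\le n$ and every $t\ge1$,
\[
r_n(t)\ \ge\sum_{z_1,\dots,z_k:\ p_{z_1}\cdots p_{z_k}\ge1/t}\lambda_{z_1}\cdots\lambda_{z_k}.
\]
\end{lemma}
\begin{IEEEproof}
We first show that $r_n(t)\ge r_k(t)$. Take an optimal frozen set in $[\ell]^n$ and project it onto the last $k$ digits. Suppose that the rows outside the projection span a nonzero word of weight at most $t$. Its Kronecker product with a unit vector would be a word of the same weight in the original code, which is impossible.

Now let $F\subseteq[\ell]^k$ be a frozen set that gives distance greater than $t$. Fix $\nu_1,\dots,\nu_k$ and put
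\[
S=A_{\nu_1}\times\cdots\times A_{\nu_k},\qquad
T=\Bigl\{(j_1,\dots,j_k)\in[\ell]^k:\ \prod_hp^{\nu_h}_{j_h}\ge1/t\Bigr\}.
\]
Then $|T|\le t$. For each atom $(\nu,j)$, choose a word of $\langle A_\nu\rangle$ with lead $j$. It is supported on columns $j'$ with $p^\nu_{j'}\ge p^\nu_j$.

The Kronecker products of these words indexed by $T\cap(J_{\nu_1}\times\cdots\times J_{\nu_k})$ are linearly independent, lie in $\langle S\rangle$, and are supported in $T$. Freezing imposes $|F\cap S|$ linear conditions on their span, and these conditions must leave only the zero word. Hence
\[
|F\cap S|\ge|T\cap(J_{\nu_1}\times\cdots\times J_{\nu_k})| .
\]
Multiply by $\lambda_{\nu_1}\cdots\lambda_{\nu_k}$ and sum over $\nu_1,\dots,\nu_k$. By \eqref{eq:cover}, the left side sums to $|F|$.
\end{IEEEproof}

Let $0<v<\rho_n(t)^{1/n}$. Lemma~\ref{lem:minimax} in the Appendix supplies a test with at most $\ell2^{\ell+1}$ atoms and a probability vector $\pi$ on its atoms such that
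\begin{equation}\label{eq:pi}
\prod_zp_z^{\,n\pi_z}\ge1/t,\qquad\sum_z\pi_z\ln\frac{\lambda_z}{\pi_z}\ge\ln v .
\end{equation}
Put $n_z=\lfloor n\pi_z\rfloor$ and $k=\sum_zn_z$. Since $p_z\le1$, every sequence that contains each atom $z$ exactly $n_z$ times appears in the sum of Lemma~\ref{lem:test}. Since $\lambda_z\le1$, Stirling's formula gives
\[
r_n(t)\ge\frac{k!}{\prod_zn_z!}\prod_z\lambda_z^{\,n\pi_z}
\ge n^{-C}\exp\Bigl(n\sum_z\pi_z\ln\frac{\lambda_z}{\pi_z}\Bigr)\ge n^{-C}v^n .
\]
Here $C$ depends only on $\ell$, because the number of atoms is bounded and each rounding changes the logarithm by $O(\log n)$. Letting $v$ increase to $\rho_n(t)^{1/n}$ completes the proof of Theorem~\ref{thm:trade}.

\subsection{Proof of Theorem~\ref{thm:channel}}
\emph{Upper bound in part 1.} Fix $\epsilon>0$, and let $\theta>0$ be small. By definition $\Xi(\theta)\ge\ell^{1-\theta E^*}$. So by \eqref{eq:dual}, some test has $M(\theta)\ge\ell^{1-\theta(E^*+\epsilon)}$. Replace every $p_j^\nu$ by $\ell^{-\epsilon}p_j^\nu+(1-\ell^{-\epsilon})/\ell$. The orderings are unchanged, and the new test has $M(\theta)\ge\ell^{1-\theta(E^*+2\epsilon)}$.

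Draw an atom $z$ with probability $\lambda_z/\ell$, and put $\xi=-\log_\ell p_z$. This variable is bounded in terms of $\epsilon$ and $\ell$ alone. Therefore
\[
-\theta(E^*+2\epsilon)\le\log_\ell\EE\,\ell^{-\theta\xi}\le-\theta\,\EE\xi+O_{\epsilon,\ell}(\theta^2).
\]
For small enough $\theta$ we get $\EE\xi<E^*+3\epsilon$. Lemma~\ref{lem:test} with $k=n$ and the law of large numbers now give $r_n(N^{E^*+3\epsilon})\ge(1-o(1))N$. So for large $n$, every $\cI$ with $|\cI|\ge NR$ has $d(\cI)\le N^{E^*+3\epsilon}$, and (f3) gives the bound. Comparison with \eqref{eq:sc} also shows that $E^*\ge E(G)>0$.

\emph{Upper bound in part 2.} This is the row-weight argument of \cite{HMTU}. Fix $\eta>Q^{-1}(R/I(W))$, and let $m=\lceil\log n\rceil$. By (f2), the events $Z_n\le1/2$ and $Z_m\le1/2$ differ with probability $o(1)$. The last $n-m$ digits are independent of $Z_m$, and the first $m$ digits change $\log_\ell|g_a|$ by at most $m$. The central limit theorem gives
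\[
\limsup_{n\to\infty}\PP\bigl(Z_n\le\tfrac12,\ \log_\ell|g_a|>nE_w+\eta\sqrt{nV_w}\bigr)\le I(W)Q(\eta)<R .
\]
If $V_w=0$, the probability is zero. So for large $n$, every set satisfying \eqref{eq:good} contains a row with $\log_\ell|g_a|\le nE_w+\eta\sqrt{nV_w}$. Apply (f3) again.

\emph{From distance to error probability.} By (f2), we can choose $m=\Theta(\log n)$ so that
\[
\mathcal P=\{a\in[\ell]^m:\ Z(W^a)\le2^{-4\ell n}\}
\]
has $|\mathcal P|/\ell^m\to I(W)$. Put $k=n-m$. Take a nonempty $\cI'\subseteq[\ell]^k$ with distance $d$, and let $\cI=\mathcal P\times\cI'$. By (f1), every row of $\cI$ has Bhattacharyya parameter at most $1/2$.

A codeword has the form $\sum_{a\in\mathcal P}g_a\otimes x^{(a)}$ with $x^{(a)}\in\langle\cI'\rangle$. Decode the words $x^{(a)}$ in SC order. For each of them, make hard decisions on its $\ell^k$ coordinates and then choose a nearest word of $\langle\cI'\rangle$.

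Suppose that the earlier words are supplied correctly. By the symmetry of $W$, with ties broken at random, the hard decisions err independently, each with probability at most $Z(W^a)\le N^{-4}$. The nearest word can be wrong only if at least $\lceil d/2\rceil$ of them err. The block error probability is therefore at most
\begin{equation}\label{eq:err}
\ell^m\,(N\cdot N^{-4})^{\lceil d/2\rceil}\le2^{-d}.
\end{equation}
MAP decoding does at least as well. It remains to choose $\cI'$ with large distance and with $\liminf|\cI'|/\ell^k>R/I(W)$.

\emph{Lower bound in part 1.} If $0<\beta<E^*$, then $\Xi(\theta)\ell^{\theta\beta}<\ell$ for some $\theta>0$. Theorem~\ref{thm:trade} gives a set $\cI'$ of rate $1-o(1)$ and distance greater than $\ell^{k\beta}$. Use \eqref{eq:err} and let $\beta$ increase to $E^*$.

\emph{Lower bound in part 2.} Fix $\eta<Q^{-1}(R/I(W))$. Apply Theorem~\ref{thm:random} at length $\ell^k$, with $\omega_i=w_i^{-\theta}$ and
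\[
\log_\ell t=kE_w+\eta\sqrt{kV_w}-k^{1/4}.
\]
A row $b$ with $\log_\ell|g_b|\ge kE_w+\eta\sqrt{kV_w}$ is frozen with probability $O(k^2\ell^{-\theta k^{1/4}})=o(1)$. These rows form a fraction at least $Q(\eta)-o(1)$ of all rows. So some outcome has distance greater than $t$ and rate at least $Q(\eta)-o(1)$, where $Q(\eta)>R/I(W)$. Use \eqref{eq:err} and let $\eta$ increase to $Q^{-1}(R/I(W))$. This completes the proof of Theorem~\ref{thm:channel}.

\section{Selection Rule of Rows}\label{sec:rule}
For a target distance $t$, the proofs give the following rule. Choose $\theta$ and $\omega$ from \eqref{eq:Xi}, and freeze rows according to \eqref{eq:rule}. For transmission over a channel, use the channel to select the first $\Theta(\log n)$ digits, as in \cite{HMTU}, and apply the rule to the remaining digits. Unlike a threshold rule, it also freezes a small random share of the rows that look best.

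\begin{example}
For Ar{\i}kan's kernel, the two single rows have $\phi_\theta$ equal to $1$ and $2^{-\theta}$, and the pair has $\phi_\theta=\max\{1,2^{1-\theta}\}$. Hence $\Xi(\theta)=1+2^{-\theta}$. The function $\rho_n(t)$ is then the Chernoff bound on the redundancy of an RM code, in agreement with \cite{HKU}.
\end{example}

\begin{example}
Take the binary kernel of \cite{BiD}, with rows $g_0=111$, $g_1=110$ and $g_2=101$. Put
\[
\chi(\theta)=\max_{0\le x\le1}\Bigl[x^\theta+\Bigl(\frac{1-x}2\Bigr)^{\theta}\Bigr].
\]
The pairs $\{0,1\}$ and $\{0,2\}$ have $\phi_\theta=\chi(\theta)$. The pair $\{1,2\}$ has $\phi_\theta\le2^{1-\theta}$, and the full set has $\phi_\theta=\max\{1,3^{1-\theta}\}$. So the vector with $\omega_1=\omega_2=2^{-\theta}$ and $\omega_0=\max\{3^{-\theta},\chi(\theta)-2^{-\theta}\}$ is admissible. The partitions $\{0\},\{1\},\{2\}$ and $\{0,1\},\{2\}$ show that it is optimal. Thus
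\[
\Xi(\theta)=2^{-\theta}+\max\{2^{-\theta}+3^{-\theta},\ \chi(\theta)\}.
\]
Since $\chi(1/2)=\sqrt{3/2}<2^{-1/2}+3^{-1/2}$, part 2 of Theorem~\ref{thm:channel} applies with $\theta=1/2$. The exponent rises from $E(G)=\frac23\log_32\approx0.421$ to $E_w(G)=\frac13\log_312\approx0.754$. The distance exponent guaranteed in \cite{BiD} is $0.543$.
\end{example}

\begin{example}
Let $G$ be the invertible binary $8\times8$ matrix with zeros on the diagonal and ones elsewhere. For a pair of rows, put mass $1/4$ on each of the two columns where they differ and mass $1/12$ on each other column. This gives $\phi_\theta\ge4^{-\theta}+12^{-\theta}\ge2\cdot48^{-\theta/2}$. Splitting the rows into four pairs yields
\[
E^*(G)\le\log_8\sqrt{48}<\log_87=E_w(G).
\]
So part 2 of Theorem~\ref{thm:channel} needs some condition on the kernel.
\end{example}

The results have three limits. The frozen sets are random, and we give no efficient algorithm that corrects errors up to half their distance. For kernels that fail the row-weight condition, we do not determine the $\sqrt n$ term at a fixed rate. Finally, Theorem~\ref{thm:channel} concerns the best frozen set, and does not assert that the standard polar code attains \eqref{eq:map}.

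\appendix
\begin{lemma}\label{lem:minimax}
Let $t>1$ and $0<v<\rho_n(t)^{1/n}$. There are a test with at most $\ell2^{\ell+1}$ atoms and a probability vector $\pi$ on its atoms that satisfy \eqref{eq:pi}.
\end{lemma}
\begin{IEEEproof}
For each test with at most $2^\ell$ triples, consider the convex function $\theta\mapsto M(\theta)t^{\theta/n}$ on $[0,\infty)$. The set on which it is at most $v$ is a closed interval, possibly empty. By \eqref{eq:dual} and the choice of $v$, these intervals have no common point. One of them is bounded: take the single triple $(1,[\ell],p)$ with $p_0>t^{-1/n}$. By compactness and Helly's theorem on the line, two of the intervals are disjoint.

Call the two corresponding functions $F_1$ and $F_2$. The convex set
\[
\{(y_1,y_2):\ y_1\ge F_1(\theta),\ y_2\ge F_2(\theta)\text{ for some }\theta\ge0\}
\]
does not meet $(-\infty,v)^2$. A separating line gives a convex combination of $F_1$ and $F_2$ that is at least $v$ everywhere. The same combination of the two tests is a test with at most $\ell2^{\ell+1}$ atoms. For this test the convex function $f(\theta)=\ln M(\theta)+(\theta/n)\ln t$ satisfies $f\ge\ln v$ on $[0,\infty)$.

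Put $\pi_z(\theta)=\lambda_zp_z^\theta/M(\theta)$. Direct computation gives
\[
f'(\theta)=\frac{\ln t}{n}+\sum_z\pi_z(\theta)\ln p_z,\qquad
\sum_z\pi_z(\theta)\ln\frac{\lambda_z}{\pi_z(\theta)}=f(\theta)-\theta f'(\theta).
\]
If $f$ attains its minimum at $\theta_0$, then $f'(\theta_0)\ge0$ and $\theta_0f'(\theta_0)=0$. In that case $\pi(\theta_0)$ satisfies \eqref{eq:pi}. Otherwise $f'<0$ everywhere, and $f'(\theta)\to0$ because $f$ is convex and bounded below. Then $f(\theta)-\theta f'(\theta)\ge\ln v$ for all $\theta$, and any limit point of $\pi(\theta)$ as $\theta\to\infty$ satisfies \eqref{eq:pi}.
\end{IEEEproof}

\end{document}
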